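# The Price of Equal Access to Population-Level Signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Immorlica, Ligett and Ziani showed that a school that signals strategically gets more students admitted than one that reveals its grades, and that a standardized test can widen the gap. We ask what the best remedy can achieve. The university may commit to any admission rule that depends on the signals it receives and on their distribution, but it does not know how informative the underlying grades are. We measure a rule by the fraction of the university's optimal utility that it retains, in the worst case over grades.

We first show that holding the strategic advantage to a factor $\rho$ costs exactly a $1/(1+\rho)$ fraction of this utility. Our main finding concerns the same guarantee for each of $m$ groups whose membership the university does not observe. Suppose that the likelihood ratios of grades are bounded by a constant $R$, large enough that some students can be worth admitting. If $\rho\ge R$, the university can retain half of its utility. For every fixed $1\le\rho<R$, the best possible fraction is $e^{-\Theta(m)}$. For a single group, we also find the exact price of equality under every test, when grades may be correlated with scores. Finally, when limited seats are the only cost of admission, the worst-case price of equality is one quarter.

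## 1 Introduction

Decisions about people often rest on reports written by their advocates. A school describes its students to a university, and a placement agency describes its clients to an employer. An advocate that speaks for a whole population can help it without lying, by giving weaker and stronger members the same report. Populations that lack such an advocate are at a disadvantage.

Immorlica, Ligett and Ziani [8] identified this source of inequality in a model of university admissions. With binary grades, a *strategic* school can get up to twice as many students admitted as a *revealing* school of the same quality. They studied one intervention, a standardized test, and found that it can increase the ratio.

In this paper, we study the limits of all interventions that work through the admission rule. The university announces how it will treat every possible signaling scheme. It may use quotas, randomize, or penalize schemes that look strategic. As in [8], it knows how each school's signals relate to student quality, which it could learn from past cohorts. Unlike in [8], it does not know how much the school knew before producing those signals, and grades need not be binary.

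This uncertainty is what makes equality costly. A university that knew the grade distribution could reject every student of any school that coarsened it. Without that knowledge, a well-informed strategic school looks exactly like a poorly informed revealing school. Whatever the university gives the second, it also gives the first.

For the population as a whole, the cost turns out to be a constant factor. It is optimal to compute how many students the school could have gotten admitted by signaling, and to admit half that many. One might hope to protect each group within the population at a similar cost. We show that when the university cannot see group membership, the fraction of utility it can guarantee is exponentially small in the number of groups.

**Summary of contributions.** All guarantees are worst-case over grades with finitely many values.

- In Section 4, we show that a rule can limit the strategic advantage to a factor $\rho$ while retaining a $\rho/(1+\rho)$ fraction of optimal utility, and no more.
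- In Section 5, we consider $m$ unobserved groups and grades with likelihood ratios at most $R$, in the regime where admission can be worthwhile. We prove a sharp threshold at $\rho=R$, with exponential upper and lower bounds below it.
- In Section 6, we give a formula for the price of equality under any test, allowing grades to be correlated with scores. The price is positive unless the test is perfect.
- In Section 7, we turn to limited capacity, a direction proposed in [8]. When the university maximizes the number of qualified students in a fixed number of seats, the optimal guarantee over all markets is $1-1/(1+\sqrt\rho)^2$.

## 2 Related work

The model of [8] builds on Bayesian persuasion [10]. Later work on equity in admissions examines dropping tests [7] and reporting repeated attempts [11]. These papers compare specific policies, whereas our lower bounds apply to every rule.

Closest to our setting, Bergemann, Gan and Li [2] study a receiver who commits to a rule without knowing which experiments the sender can run. We use their notion of a rule. Their receiver also does not know the sender's bias, and they prove that a fixed quota is optimal for several criteria, including the competitive ratio. Our schools are known to want admissions. Here a fixed quota guarantees no positive fraction of the optimum, and the optimal quota grows with the information supplied.

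Gan and Li [6] study a principal with a prior over the options of an agent who can conceal some of them, with an application to persuasion. The idea of promising the agent more when it discloses more appears there. Our contribution is to find the worst-case cost of such promises, and of making many of them at once. Su, Kempe and Subramanian [14] study receivers who benefit from constraints on their actions. Banerjee et al. [1] bound the price of anarchy when senders compete before a receiver who does not commit.

Our result on groups is about selecting points from nested convex sets, and it borrows from that literature. The lower bound descends through the faces of a product set, as in the hypercube example for convex body chasing [5]. The rule uses a variant of the Steiner point, whose movement along nested sets is analyzed in [4]. It also uses random cuts drawn as in the Mondrian process [12]. Selections that are both stable and central were studied by Shvartsman [13]. We need a different property, monotonicity in every coordinate. To our knowledge, the bounds below are new.

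## 3 Model

A school has a unit mass of students. Each has a type $t\in\{0,1\}$, with $\Pr[t=1]=p$. The university receives utility $2t-1$ from admitting a student and has unlimited capacity. As in [8], a random student is not worth admitting.

**Assumption 3.1.** $0<p<1/2$.

An *information structure* $F$ consists of a finite set of signals $\sigma$ and probabilities $\Pr[\sigma\mid t]$. A school's grades form such a structure. We write $G\preceq F$ if $G$ results from applying a signaling scheme, that is, a randomized map, to the signals of $F$. This is the order of Blackwell [3].

The *value* of a signal is $X=\mathbb E[2t-1\mid\sigma]$, and its *total value* is its value times its probability. Every finitely supported distribution on $[-1,1]$ with mean $2p-1$ is the distribution of $X$ for some structure.

An *admission rule* assigns to each structure $F$ and signal $\sigma$ an admission probability $a_F(\sigma)$. The school's utility, the university's utility, and the university's optimal utility are
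$$U(F)=\mathbb E[a_F],\qquad V(F)=\mathbb E[a_FX],\qquad \mathrm{OPT}(F)=\mathbb E[X^+].$$
A revealing school with grades $F$ receives $U(F)$. A strategic school can obtain $U(G)$ for any $G\preceq F$. For $\rho\ge1$ and $0<c\le1$, a rule is

- *$\rho$-equitable* if $U(G)\le\rho\,U(F)$ whenever $G\preceq F$;
- *$c$-efficient* if $V(F)\ge c\cdot\mathrm{OPT}(F)$ for every $F$.

Under a $1$-equitable rule, access to signaling is worth nothing to a school.

For $u\in[0,1]$, let $L_F(u)$ be the university's utility from admitting the mass $u$ of students with the highest values, randomizing at the margin.

**Observation 3.2.** *The function $L_F$ is concave and piecewise linear, with $L_F(0)=0$ and maximum $\mathrm{OPT}(F)$. If $G\preceq F$, then $L_G\le L_F$.*

The last statement holds because the university can apply a signaling scheme itself. The same idea gives a standard revelation principle, so our lower bounds also constrain a university that is indifferent to equity.

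**Observation 3.3.** *Suppose that under some rule, every school $F$ has a best response $G\preceq F$ with $V(G)\ge c\cdot\mathrm{OPT}(F)$. Then some $1$-equitable rule is $c$-efficient.*

Indeed, on receiving $F$, the university can apply that best response and then the original rule. The school obtains $\max_{G\preceq F}U(G)$, which is monotone in $F$.

## 4 The cost of equal access

We first find the optimal rule for a single population, and then discuss what it implies.

### 4.1 Optimal admission rule

Let $M(F)=\max\{u:L_F(u)\ge0\}$. This is the mass of the largest pool that the university would accept without commitment, so it is the strategic school's utility in [8]. By Observation 3.2, $G\preceq F$ implies $M(G)\le M(F)$.

**Theorem 4.1.** *A $\rho$-equitable, $c$-efficient rule exists if and only if $c\le\rho/(1+\rho)$.*

*Proof.* Fix $F$, write $M=M(F)$, and let $u^*\in[0,M]$ maximize $L_F$. The function $L_F$ is concave and nonnegative on $[0,M]$. So for $\alpha\in[0,1]$,
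$$L_F(\alpha M)\ge\begin{cases}\alpha\cdot\mathrm{OPT}(F)&\text{if }\alpha M\le u^*,\\(1-\alpha)\cdot\mathrm{OPT}(F)&\text{if }\alpha M\ge u^*.\end{cases}\tag{1}$$
Admit the best mass $u$ of students, where $u$ is the point of $[M/(1+\rho),\,\rho M/(1+\rho)]$ nearest to $u^*$. By (1), this rule is $\rho/(1+\rho)$-efficient. If $G\preceq F$, then
$$U(G)\le\frac{\rho M(G)}{1+\rho}\le\frac{\rho M(F)}{1+\rho}\le\rho\,U(F).$$

For the converse, fix $\kappa\in(0,1)$ and put $b=2p/(1+\kappa)$. Let $F$ have three grades, with values $1,-\kappa,-1$ and masses $\kappa b,\ b,\ 1-2p$. Then $\mathrm{OPT}(F)=\kappa b$. A $c$-efficient rule admits mass at most $(1-c)b$ from the middle grade, so $U(F)\le(\kappa+1-c)b$ if it admits no one from the bottom grade. Students from the bottom grade cost more, so this bound holds in general.

Form $G$ by pooling the top grade with a $1-\kappa$ fraction of the middle grade. The pool has mass $b$ and is the only signal of positive value. It must be admitted with probability at least $c$, so $U(G)\ge cb$. Equity gives $c\le\rho(\kappa+1-c)$. Now let $\kappa\to0$. ∎

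### 4.2 Consequences for the university and for students

Full equality costs half of the university's utility in the worst case. Extending the factor $2$ of [8] to arbitrary grades costs a third. For comparison, without a test, the university in [8] receives zero utility from a strategic school.

When $\rho=1$, the rule admits the best $M/2$ students. Revealing is then a best response, although other schemes may tie with it. The quota $(1-\varepsilon)M/2+\varepsilon\,\mathrm{OPT}$ removes the harmful ties. It is monotone, and every best response to it preserves $\mathrm{OPT}$. Since $\mathrm{OPT}\le M$, it is $(1-\varepsilon)/2$-efficient by (1).

**Remark.** Equality is costly even for the grades of [8], which equal the type with probability $q$. When $q=1$, we have $V\le2p-U$, so efficiency forces $U\le(2-c)p$. Such a school can imitate any $q>1-p$. As $q\downarrow1-p$, efficiency forces an admitted mass approaching at least $2cp(1-p)$. Hence no $1$-equitable rule on this family has $c>2/(3-2p)$.

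## 5 Equal access for every group

The rule of Section 4 controls the total number of admissions. A school might still use signaling to direct those admissions toward a group that it favors. In this section, we find the cost of preventing this.

### 5.1 Augmented model

Each student belongs to one of $m$ groups. The group $j$ is uniform and independent of the type, so all groups have the same quality. A structure now specifies $\Pr[\sigma\mid\omega]$ for each *state* $\omega=(t,j)$. The university knows the structure presented to it, but sees only the signal of each student.

A structure is *$R$-noisy* if $\Pr[\sigma\mid\omega]\le R\Pr[\sigma\mid\omega']$ for all $\sigma,\omega,\omega'$. Signaling schemes preserve this property.

**Assumption 5.1.** Grades are $R$-noisy, for a fixed $R>(1-p)/p$.

For smaller $R$, no signal has positive value. The grades of [8] have $R=q/(1-q)$, and the inequality then reads $q>1-p$.

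Let $U_j(F)$ be the admission rate of group $j$. A rule is *$\rho$-equitable for groups* if $U_j(G)\le\rho\,U_j(F)$ for every $j$ and all $G\preceq F$. When $\rho=1$, this says that revealing is optimal for every nonnegative weighting of the groups. Let $c_m(\rho)$ be the supremum of the efficiencies of such rules on $R$-noisy structures.

If the university could see group membership, it could apply Theorem 4.1 within each group and retain half of its utility with $\rho=1$. Without that information, the answer is very different.

**Theorem 5.2.** *Fix $p$ and $R$ satisfying Assumptions 3.1 and 5.1.*

1. *If $\rho\ge R$, then $c_m(\rho)\ge1/2$ for all $m$.*
2. *If $1\le\rho<R$, then $c_m(\rho)\le Ce^{-\gamma m}$ for all $m$, where $C,\gamma>0$ depend only on $p,R,\rho$.*
3. *For all $\rho\ge1$ and all $m$, $c_m(\rho)\ge(8R)^{-4m}$.*

*The rules in parts 1 and 3 satisfy the equity constraint separately for the high and low types of each group.*

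For unrestricted grades, we may apply part 2 with any sufficiently large $R$. In that case every constant $\rho$ forces exponentially small efficiency.

### 5.2 Lower bound

The construction has a few strong students and many borderline grades. The strong students can support only a small amount of borderline admission, which the rule must divide among these grades. Some group is poorly served by the division. The school can then discard every borderline grade that does not favor that group, and equity forces the rule to admit fewer borderline students. This step can be repeated a number of times linear in $m$.

*Proof of Theorem 5.2, part 2.* Since $\rho<R$, there is an integer $\ell$ with
$$\theta:=\frac{\rho\,(R+\ell-1)}{\ell R}<1.$$
Put $\Delta=pR-(1-p)>0$, and fix $f\in(0,1)$ with $(1-f)\Delta>fR$. Choose $k=\lfloor fm/\ell\rfloor$ disjoint *blocks* of $\ell$ groups each. We show that a $c$-efficient rule that is $\rho$-equitable for groups has
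$$c\le2\rho\,\theta^k.\tag{2}$$
This is trivial when $k=0$, so assume $k\ge1$.

*The grades.* Fix $\kappa\in(0,1-2p)$ and a small $b>0$. For each $x\in[\ell]^k$, define a *borderline grade* $v_x$ with the following conditional probabilities.

- In block $i$, both types receive $v_x$ with probability $Rb$ in group $x_i$, and with probability $b$ in the other groups.
- Outside the blocks, low types receive $v_x$ with probability $b$, and high types with probability $yb$, where $y\in[1,R]$.

The total value of $v_x$ does not depend on $x$. It is at most $(2p-1)b$ when $y=1$, and at least $((1-f)\Delta-fR)b>0$ when $y=R$. Choose $y$ so that it equals $-\kappa b$.

A *top grade* goes to low types with probability $2\kappa b/\Delta$, and to high types with $R$ times that probability. Its total value is $2\kappa b$.

For a word $w$ over $[\ell]$ of length at most $k$, let $F_w$ consist of the top grade, the grades $v_x$ for which $x$ extends $w$, and a *bottom grade* for everyone else. Take $b$ so small that, for every $w$, the bottom grade has probability at least $1/R$ in every state and total value at most $p-1/2$. Then every $F_w$ is $R$-noisy. Also $F_{wj}\preceq F_w$ for $j\in[\ell]$, because the school can merge grades into the bottom grade.

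*The budget.* Let $Y_w$ be the sum of the admission probabilities of the borderline grades in $F_w$, and let $a_w$ be the admission probability of its bottom grade. Since $V(F_w)\ge0$,
$$\kappa b\,Y_w+(1/2-p)\,a_w\le2\kappa b.$$
Thus $Y_w\le2$. Moreover, the top and bottom grades together add at most $C_0\kappa b$ to any group's admission rate, where $C_0=2R/\Delta+4/(1-2p)$.

*The descent.* Let $w$ have length $i<k$. Averaged over the groups of block $i+1$, every borderline grade has probability $b(R+\ell-1)/\ell$. So under $F_w$, some group $j$ of that block has admission rate at most
$$bY_w\frac{R+\ell-1}{\ell}+C_0\kappa b.$$
Under $F_{wj}$, the same group has rate at least $RbY_{wj}$. Equity and $\rho<R$ give
$$Y_{wj}\le\theta Y_w+C_0\kappa.$$
Starting from the empty word, we reach $x\in[\ell]^k$ with $Y_x\le2\theta^k+kC_0\kappa$.

*The final pool.* Form $G\preceq F_x$ by merging the top grade with $v_x$. The merged signal has total value $\kappa b>0$, so it is admitted with probability at least $c$. Group $x_1$ of the first block therefore has rate at least $cRb$ under $G$. Under $F_x$, its rate is at most $RbY_x+C_0\kappa b$. Hence
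$$c\le\rho\left(2\theta^k+(k+1)C_0\kappa\right).$$
Letting $\kappa\to0$ proves (2). ∎

### 5.3 Rules that protect every group

Put $d=2m$. Admission probabilities $a$ induce a vector $z\in\mathbb R^d$ of admission rates, with $z_\omega=\sum_\sigma a(\sigma)\Pr[\sigma\mid\omega]$. The university's utility is a linear function $V(z)$. Let $K_F$ be the set of vectors attainable under $F$ with $V(z)\ge0$. It is a polytope that contains $0$ and lies in the cone
$$\mathcal C_R=\{z\ge0:\ \max_\omega z_\omega\le R\min_\omega z_\omega\}.$$
If $G\preceq F$, then $K_G\subseteq K_F$. To specify a rule, it suffices to select a point $z(F)\in K_F$.

*Proof of Theorem 5.2, part 1.* Let $z^*$ maximize $V$ over $K_F$. Let $z^\circ$ maximize $\|z\|_\infty$ over $K_F$, and call the maximum $\mu(F)$. For $\alpha\in[0,1]$, the point $(z^*+\alpha z^\circ)/2$ lies in $K_F$ and has utility at least $\mathrm{OPT}(F)/2$. Its norm is at most $\mu(F)/2$ at $\alpha=0$, and at least $\mu(F)/2$ at $\alpha=1$. Let $z(F)$ be such a point of norm exactly $\mu(F)/2$. For $G\preceq F$,
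$$z_\omega(G)\le\mu(G)/2\le\mu(F)/2\le R\,z_\omega(F).\qquad∎$$

For exact equity, no coordinate of the selected point may fall when the polytope grows. The point must also capture a fixed share of $\mathrm{OPT}$, which can be arbitrarily small compared with the size of the polytope. The next theorem meets both requirements.

**Theorem 5.3.** *There is a map that assigns to every polytope $K$ with $0\in K\subseteq\mathcal C_R\subseteq\mathbb R^d$ a point $s(K)\in K$, such that:*

1. *if $K'\subseteq K$, then $s(K')\le s(K)$ in every coordinate;*
2. *for every linear function $V$ that is nonnegative on $K$,*
$$V(s(K))\ge\frac{\max_KV}{4R^2d^3(8R)^d}.$$

The proof is in Appendix A. Part 3 of Theorem 5.2 follows by taking $z(F)=s(K_F)$, since $32R^2m^3\le(8R)^{2m}$.

## 6 Intervention: standardized test

We return to a single group. In [8], the test is an alternative to changing the admission rule. We now ask how much it helps when the two are combined optimally.

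### 6.1 Augmented model

Each student has a score $s$ from a finite set, with fixed probabilities $\Pr[s\mid t]$. Both the school and the university see it. A structure specifies the joint law of type, score and signal, and a signaling scheme may depend on the score. Values and $\mathrm{OPT}$ are computed from the signal and the score together. Unlike [8], we allow grades to be correlated with scores given the type, as strategic signals can be.

Let $Y=\mathbb E[2t-1\mid s]$. If $|Y|=1$ always, the university can ignore the school and lose nothing. We exclude this case.

**Assumption 6.1.** $\Pr[|Y|<1]>0$.

### 6.2 Impact of the test

For $\lambda\in(0,1)$, define
$$A(\lambda)=\mathbb E\min\left\{\frac{1+Y}{1+\lambda},\frac{1-Y}{1-\lambda}\right\},\qquad B(\lambda)=\frac{\mathbb E(Y-\lambda)^+}{1-\lambda},\qquad h(\lambda)=\frac{B(\lambda)}{\lambda A(\lambda)}.$$

**Theorem 6.2.** *Under Assumption 6.1, a $1$-equitable, $c$-efficient rule exists if and only if*
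$$1-c\ \ge\ \sup_{0<\lambda<1}\ \frac{1-\sqrt\lambda}{2+(1+\sqrt\lambda)\,h(\lambda)}.$$

The proof is in Appendix B.

The right-hand side is positive for every imperfect test. It equals $1/2$ exactly when no score has positive value: in that case $h=0$, and otherwise $h(\lambda)\to\infty$ as $\lambda\to0$.

If the best score has value $y\in(0,1)$, then taking $\lambda=y$ shows that the price is at least $(1-\sqrt y)/2$. For example, one of the settings plotted in [8] has $p=0.35$ and a test that is correct with probability $0.8$. There $y=15/41$, and the worst-case price of equality exceeds $19\%$.

## 7 Limited capacity

### 7.1 Augmented model

There are now $n$ schools, each of unit mass with prior $p$, and the university has $Q>0$ seats. There is no test. Seats are the only cost of admission: a student of type $t$ gives utility $t$.

A rule maps each profile $(F_1,\dots,F_n)$ to admission probabilities that use at most $Q$ seats. It is $c$-efficient if, on every profile, it obtains a $c$ fraction of the best utility attainable with those signals and seats. It is $\rho$-equitable if replacing any one $F_i$ by some $G_i\preceq F_i$ multiplies that school's admissions by at most $\rho$.

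### 7.2 Impact of limited capacity

**Theorem 7.1.** *For every $\rho\ge1$ and all $n,Q,p$, there is a $\rho$-equitable rule with efficiency*
$$1-\frac1{(1+\sqrt\rho)^2}.$$
*For every larger efficiency, there are $n,Q,p$ for which no such rule exists.*

The proof is in Appendix C. The rule gives each school a demand for seats at each price, and then clears the market. The lower bound uses only accurate and uninformative grades, with $n$ large and $p$ small.

At $\rho=1$ the efficiency is $3/4$. The same constant appears in the analysis of proportional allocation with payments by Johari and Tsitsiklis [9]. Our rule uses no payments, and each school cares about its number of seats rather than the value they produce.

## 8 Further discussion and future directions

First, Theorem 5.2 leaves the base of the exponential open. Our positive guarantee also tends to zero as $R\to\infty$. We do not know whether, for every fixed number of groups and unrestricted grades, exact equity is compatible with some positive efficiency.

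Second, the lower bound for groups uses exponentially many grades, and its optimal utility is very small. Additive guarantees, or guarantees for schools with few grades, might be much better.

Finally, we assumed that the university knows the distribution of each school's signals exactly. In practice it would estimate this distribution, mostly from students it had admitted. It would be useful to know how many cohorts are needed to approach the guarantees of Theorems 4.1 and 7.1.

## A Deferred lemmas and proofs: model with groups

We construct two points of $K$. The first is monotone, but may have little utility. The second has large utility, and its movement is bounded by the growth of a potential. We then use the first to absorb the movement of the second. Write $|z|=\sum_\omega z_\omega$.

**Lemma A.1.** *For polytopes $K$ with $0\in K\subseteq\mathcal C_R$, there is a selection $S(K)\in K$ such that, with $N(K)=|S(K)|$:*

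1. *$N(K)\ge(2R)^{-d}|z|$ for all $z\in K$;*
2. *if $K'\subseteq K$, then for every $\omega$,*
$$S_\omega(K)-S_\omega(K')\ge\frac{N(K)-N(K')}{2Rd}\ge0.$$

*Proof.* First consider a polytope $P$ with $0\in P\subseteq\mathcal C_{2R}$. Define
$$\Gamma=\{y\ge0:|y|\le2Rd\},\qquad g_P(y)=\max_{z\in P}\,(\mathbf 1-y)\cdot z.$$
The function $g_P$ is convex and piecewise linear. For almost every $y$, the maximizer is unique and equals $-\nabla g_P(y)$. Let $S^0(P)\in P$ be its average over $y\in\Gamma$.

If $y\ge0$ and $|y|=2Rd$, then $y\cdot z\ge2Rd\min_\omega z_\omega\ge|z|$ on $P$, so $g_P(y)=0$. Integrating in $y_\omega$ therefore gives
$$S^0_\omega(P)=\frac1{\operatorname{vol}\Gamma}\int_{\Gamma\cap\{y_\omega=0\}}g_P(y)\,dy_{-\omega}.$$
Hence $S^0$ is monotone in every coordinate.

If $P$ is the segment from $0$ to $z\ne0$, the maximizer is $z$ on the simplex $\{y\ge0:y\cdot z<|z|\}\subseteq\Gamma$. By the AM–GM inequality, the relative volume of this simplex is
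$$\frac{|z|^d}{(2Rd)^d\prod_\omega z_\omega}\ge(2R)^{-d}.$$
By monotonicity, $S^0(P)\ge(2R)^{-d}z$ for every $P$ and every $z\in P$.

Now let $Tz=z-\frac{|z|}{2Rd}\mathbf 1$. This linear map is invertible, and $|Tz|=(1-\frac1{2R})|z|$. It maps $\mathcal C_R$ into $\mathcal C_{2R}$, since there it subtracts at most half of the smallest coordinate. Put $S(K)=T^{-1}S^0(TK)$. Summing the coordinates of $TS(K)\ge(2R)^{-d}Tz$ gives part 1. The inequality $T(S(K)-S(K'))\ge0$ is the first inequality of part 2, and summing its coordinates gives the second. ∎

For a nonempty polytope $K\subseteq\mathbb R^d$, let $I_i(K)$ be its projection onto coordinate $i$. Let $w(K)$ be the sum of the lengths of these $d$ intervals.

**Lemma A.2.** *For nonempty polytopes $K\subseteq\mathbb R^d$, there are a selection $D(K)\in K$ and a potential $0\le W(K)\le2^dw(K)$ such that:*

1. *if $V$ is linear and nonnegative on $K$, then $V(D(K))\ge2^{-d}\max_KV$;*
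2. *if $K'\subseteq K$, then $\|D(K)-D(K')\|_\infty\le W(K)-W(K')$.*

*Proof.* If $K$ is not a point, draw $(i,r)$ uniformly by length from the disjoint union of the intervals $I_i(K)$. Call $H=\{z:z_i=r\}$ a *random cut* of $K$. Replace $K$ by $K\cap H$ and repeat. Each cut fixes a new coordinate, so a single point remains after at most $d$ cuts. The coordinate ranges of a slice are piecewise linear in the fixed coordinates, so the process is measurable. Let $D(K)$ be the expectation of the final point. Then $D(K)=\mathbb E\,D(K\cap H)$.

For part 1, the function $r\mapsto\max\{V(z):z\in K,\ z_i=r\}$ is concave and nonnegative on $I_i(K)$. Its average is thus at least half of its maximum. So each cut preserves at least half of $\max V$ in expectation.

For part 2, define $W_n$ on polytopes with at most $n$ nonconstant coordinates. Put $W_n=0$ on points, and otherwise
$$W_n(K)=2^{n-1}w(K)+\mathbb E\,W_{n-1}(K\cap H).$$
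By induction, $0\le W_n\le(2^n-1)w$. We prove part 2 for $W_n$ by induction on $n$, and then take $W=W_d$.

The claim is trivial if $K$ is a point. Otherwise put $\xi=1-w(K')/w(K)$. A random cut of $K$ meets $K'$ with probability $1-\xi$. Conditioned on that event, it is a random cut of $K'$. Write $\mathbb E'$ for expectation over a random cut of $K'$, and read such terms as zero if $K'$ is a point. Any two points of $K$ are within distance $w(K)$, so
$$\begin{aligned}
\|D(K)-D(K')\|_\infty
&\le\xi w(K)+(1-\xi)\,\mathbb E'\|D(K\cap H)-D(K'\cap H)\|_\infty\\
&\le\xi w(K)+(1-\xi)\,\mathbb E'\big[W_{n-1}(K\cap H)-W_{n-1}(K'\cap H)\big]\\
&\le2^{n-1}\xi w(K)+\mathbb E\,W_{n-1}(K\cap H)-\mathbb E'W_{n-1}(K'\cap H).
\end{aligned}$$
The last step uses $W_{n-1}\ge0$ and $W_{n-1}(K'\cap H)\le(2^{n-1}-1)w(K)$. Since $\xi w(K)=w(K)-w(K')$, the final expression equals $W_n(K)-W_n(K')$. ∎

*Proof of Theorem 5.3.* Set $s(\{0\})=0$. For $K\ne\{0\}$, Lemma A.1 gives $N(K)>0$ and
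$$w(K)\le d\max_{z\in K}|z|\le d(2R)^dN(K).$$
Thus $W\le\Lambda N$, where $\Lambda=d(4R)^d$. Define
$$s(K)=\frac1Z\left(D(K)+Rd\,\frac{W(K)}{N(K)}\,S(K)+2R^2d^2\Lambda\,S(K)\right),\qquad Z=4R^2d^2\Lambda.$$
The coefficients of $D(K)$ and $S(K)$ are nonnegative and sum to at most $1$. Since $0\in K$, we have $s(K)\in K$. If $V\ge0$ on $K$, then
$$V(s(K))\ge V(D(K))/Z\ge2^{-d}\max_KV/Z,$$
which is part 2.

Part 1 is clear when $K'=\{0\}$. Otherwise, use primes for the quantities of $K'$. Since $S\in\mathcal C_R$, we have $S_\omega/N\ge1/(Rd)$. Since $S_\omega\ge S'_\omega$, $N\ge N'$ and $S'_\omega\le N'$,
$$\frac{S_\omega}N-\frac{S'_\omega}{N'}\ge S'_\omega\left(\frac1N-\frac1{N'}\right)\ge-\frac{N-N'}N.$$
Together with $W'\le W\le\Lambda N$, this gives
$$Rd\left(W\frac{S_\omega}N-W'\frac{S'_\omega}{N'}\right)\ge(W-W')-Rd\Lambda(N-N').$$
By Lemma A.2, $D_\omega-D'_\omega\ge-(W-W')$. By Lemma A.1,
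$$2R^2d^2\Lambda\,(S_\omega-S'_\omega)\ge Rd\Lambda(N-N').$$
Adding these three inequalities yields $s_\omega(K)\ge s_\omega(K')$. ∎

## B Deferred proofs: model with standardized test

*Proof of Theorem 6.2.* Put $e=1-c$. For each $F$, the set $\{u:L_F(u)\ge c\cdot\mathrm{OPT}(F)\}$ is a nonempty interval $[u^-(F),u^+(F)]$. The desired rule exists if and only if
$$u^-(G)\le u^+(F)\quad\text{whenever }G\preceq F.\tag{3}$$
Necessity is immediate. For sufficiency, admit the best mass $\sup_{G\preceq F}u^-(G)$ of students under $F$.

By linear programming duality,
$$L_F(u)=\min_{r\in[-1,1]}\big(ru+\mathbb E(X_F-r)^+\big),$$
where $X_F$ is the value under $F$. For $\lambda,\kappa\in(0,1)$, define
$$\varphi_\lambda(x)=\frac{cx^+-(x-\lambda)^+}\lambda,\qquad\psi_\kappa(x)=\frac{(x+\kappa)^+-cx^+}\kappa.$$
Take $r=\lambda$ and $r=-\kappa$, and use continuity in $r$. A point $u\in[0,1]$ lies in the interval for $F$ exactly when $\mathbb E\varphi_\lambda(X_F)\le u\le\mathbb E\psi_\kappa(X_F)$ for all $\lambda,\kappa$. All the intervals are nonempty, so (3) is equivalent to
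$$\mathbb E\varphi_\lambda(X_G)\le\mathbb E\psi_\kappa(X_F)\quad\text{for all }G\preceq F\text{ and all }\lambda,\kappa.\tag{4}$$

Fix $\lambda$ and $\kappa$. The function $\psi_\kappa$ vanishes on $[-1,-\kappa]$ and is concave on $[-\kappa,1]$. It therefore dominates the convex function
$$\tilde\psi(x)=\frac{\kappa+e}{\kappa(1+\kappa)}(x+\kappa)^+,$$
with equality at $-1$, $-\kappa$ and $1$. Let $\chi=\varphi_\lambda-\tilde\psi$. Then $\chi(-1)=0$, $\chi\le0$ on $[-1,0]$, and $\chi$ is linear on each of $[0,\lambda]$ and $[\lambda,1]$. Put
$$\alpha=\chi(\lambda)=\frac{\kappa(1-\lambda)-e(\kappa^2+2\kappa+\lambda)}{\kappa(1+\kappa)},\qquad\beta=-\chi(1)=e\left(\frac1\lambda+\frac1\kappa\right).$$
We claim that (4) holds for this $\lambda,\kappa$ if and only if $\alpha A(\lambda)\le\beta B(\lambda)$.

The sequence $(Y,X_G,X_F)$ is a martingale. By Jensen's inequality,
$$\mathbb E\varphi_\lambda(X_G)-\mathbb E\psi_\kappa(X_F)\le\mathbb E\chi(X_G).$$
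If $\alpha\le0$, then $\chi\le0$, and both conditions in the claim hold. If $\alpha>0$, let $\hat\chi$ interpolate linearly between $(-1,0)$, $(\lambda,\alpha)$ and $(1,-\beta)$. This function is concave and dominates $\chi$, so
$$\mathbb E\chi(X_G)\le\mathbb E\hat\chi(Y)=\alpha A(\lambda)-\beta B(\lambda).$$

Both bounds are attained together. Obtain $X_G$ by a mean-preserving split of $Y$ onto $\{-1,\lambda\}$ when $Y\le\lambda$, and onto $\{\lambda,1\}$ otherwise. Obtain $X_F$ by further splitting $\lambda$ onto $\{-\kappa,1\}$. Draw $t=1$ with probability $(1+X_F)/2$, which gives the required joint law of type and score. Let the grade be $(X_G,X_F)$ and the signal be $X_G$. This proves the claim.

Rearranged, the inequality $\alpha A\le\beta B$ reads
$$1-\lambda\le e\left[2+(1+\lambda)h(\lambda)+\big(1+h(\lambda)\big)\left(\kappa+\frac\lambda\kappa\right)\right].$$
The bracket is smallest at $\kappa=\sqrt\lambda$, where it equals $(1+\sqrt\lambda)\big(2+(1+\sqrt\lambda)h(\lambda)\big)$. Dividing gives the theorem. ∎

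## C Deferred lemmas and proofs: model with limited capacity

Put $\varepsilon=1/(1+\sqrt\rho)$ and $c=1-\varepsilon^2$, so that $\rho\varepsilon^2=(1-\varepsilon)^2$. Let $L(u)$ be the largest mass of high types obtainable from a school with at most $u$ seats. This function is concave, piecewise linear and nondecreasing on $[0,\infty)$. It satisfies $L(u)\le u$ and equals $p$ for $u\ge1$. Signaling can only lower it.

**Lemma C.1.** *Each such $L$ has a demand function $\delta_L:(0,\infty)\to[0,\infty)$ with the following properties.*

1. *$\delta_L$ is nonincreasing, vanishes on $[1,\infty)$, and tends to infinity at $0$.*
2. *If $L'\le L$, then $\delta_{L'}\le\rho\,\delta_L$.*
3. *For all $\tau>0$, all $u\in[\delta_L(\tau+),\delta_L(\tau-)]$ and all $v\ge0$,*
$$L(u)-\tau u\ge cL(v)-\tau v.$$

*Proof.* Let $u^*(\tau)$ be the largest maximizer of $L(u)-\tau u$. Define
$$J_L(\tau)=\sup\left\{v\,\frac{cL(v)-\tau v}{L(v)-\tau v}:\ cL(v)>\tau v\right\},$$
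with $\sup\emptyset=0$. The fraction increases with $L(v)$ and decreases with $\tau$, so $J_L$ is nondecreasing in $L$ and nonincreasing in $\tau$. It is finite, vanishes for $\tau\ge1$, and tends to infinity as $\tau\to0$.

Let $\delta_L(\tau)$ be the point of $[J_L(\tau)/\rho,\,J_L(\tau)]$ nearest to $u^*(\tau)$. This is the median of three nonincreasing functions, and parts 1 and 2 follow.

For part 3, fix $\tau$ and put $g=\max_v(cL(v)-\tau v)\ge0$. The set $\{u\ge0:L(u)-\tau u\ge g\}$ is an interval $[u^-,u^+]$ that contains $u^*$. We show that
$$u^-\le J_L(\tau)\le\rho\,u^+.\tag{5}$$
This places $\delta_L(\tau)$ in the interval. The inequality of part 3 then passes to the one-sided limits by continuity, and to the points between them by concavity.

If $g=0$, then $u^-=0$. Otherwise let $v$ attain $g$, and put $u=vg/(L(v)-\tau v)\le v$. Concavity gives $L(u)-\tau u\ge g$, so $u^-\le u\le J_L(\tau)$.

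For the second inequality in (5), rescale $L$ so that $\tau=1$. Let $a+rv$ be the right tangent to $L$ at $u^+$. Since $u^+\ge u^*$, we have $0\le r<1$. The tangent dominates $L$, so $g\le ca$. Also $g=L(u^+)-u^+=a-(1-r)u^+$. Therefore $\varepsilon^2a\le(1-r)u^+$.

Take any $v$ with $x:=L(v)/v>1/c$. From $xv\le a+rv$, we get
$$v\le\frac a{x-r}\le\frac{(1-r)u^+}{\varepsilon^2(x-r)}\le\frac{u^+}{\varepsilon^2x}.$$
Hence
$$v\,\frac{cx-1}{x-1}\le u^+\frac{cx-1}{\varepsilon^2x(x-1)}\le\rho\,u^+,$$
because $\rho\varepsilon^2x(x-1)-(cx-1)=((1-\varepsilon)x-1)^2\ge0$. ∎

*Proof of Theorem 7.1.* **The rule.** Let $\delta_i$ be the demand of school $i$, and let
$$\tau=\sup\Big\{r>0:\sum_i\delta_i(r)\ge Q\Big\}.$$
Then $\sum_i\delta_i(\tau+)\le Q\le\sum_i\delta_i(\tau-)$. Start each school at the quota $\delta_i(\tau+)$. In order of index, raise the quotas toward $\delta_i(\tau-)$ until they sum to $Q$. Call the resulting quotas $u_i$, and admit the best mass $\min\{u_i,1\}$ from school $i$.

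Let $(v_i)$ be an optimal allocation of seats. Summing part 3 of Lemma C.1 gives
$$\sum_iL_i(u_i)\ge c\sum_iL_i(v_i)+\tau\Big(Q-\sum_iv_i\Big)\ge c\sum_iL_i(v_i).$$
So the rule is $c$-efficient.

Now suppose that school $i$ signals, and use primes for the new outcome. It suffices to show that $u_i'\le\rho u_i$, since truncation at $1$ preserves this inequality. We may assume $u'_i>u_i$. Then some other school $j$ has $u'_j<u_j$, which forces $\tau'\ge\tau$. There are three cases.

- If $\tau'>\tau$, then $u'_i\le\rho\,\delta_i(\tau'-)\le\rho\,\delta_i(\tau+)\le\rho u_i$.
- If $\tau'=\tau$ and $u_i=\delta_i(\tau-)$, then $u'_i\le\delta'_i(\tau-)\le\rho u_i$.
- If $\tau'=\tau$ and $u_i<\delta_i(\tau-)$, then all schools after $i$ originally had their starting quotas, so $j<i$. In the new outcome, the seats run out no later than school $j$. Thus $u'_i=\delta'_i(\tau+)\le\rho\,\delta_i(\tau+)\le\rho u_i$.

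**The lower bound.** Suppose that efficiency $c_0$ is attainable for all $n,Q,p$. Averaging a rule over permutations of the schools preserves equity and efficiency, so we may assume it is symmetric.

Consider profiles in which $j$ schools have accurate grades and the others have uninformative grades. Let $x_j$ and $y_j$ be the admitted mass at a school of each kind. The rule's utility is at most $p(j+(n-j)y_j)$.

Take $Q=n-k$ with $1\le k<n$, and take $p$ small enough that $kp\le Q$. For $j\in\{k-1,k\}$, the university could admit the high types of the accurate schools and fill the remaining seats from the others. This gives utility $p(j+Q-jp)$. Efficiency at $j=k-1$ therefore requires
$$(Q+1)\,y_{k-1}\ge c_0\big(n-1-(k-1)p\big)-(k-1).$$
Efficiency at $j=k$ and the capacity constraint give
$$k\,x_k\le Q-Qy_k\le n-c_0(n-kp).$$

An accurate school can present an uninformative structure, so $y_{k-1}\le\rho x_k$. Let $p\to0$, and then let $n\to\infty$ with $k/n\to1-\varepsilon$. With $e=1-c_0$, we obtain
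$$\frac{\varepsilon-e}\varepsilon\le\frac{\rho e}{1-\varepsilon}=\frac{(1-\varepsilon)e}{\varepsilon^2}.$$
This rearranges to $e\ge\varepsilon^2$. ∎
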